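\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{G}}
\newcommand{\g}{\bs{g}}
\newcommand{\p}{\bs{p}}
\newcommand{\e}{\bs{e}}
\newcommand{\x}{\bs{x}}
\newcommand{\q}{\bs{q}}
\newcommand{\uu}{\bs{u}}
\newcommand{\rr}{\bs{r}}
\newcommand{\V}{\bs{V}}
\newcommand{\A}{\bs{A}}
\newcommand{\K}{\bs{K}}
\newcommand{\N}{\bs{N}}
\newcommand{\I}{\bs{I}}
\newcommand{\Rot}{\bs{R}}
\newcommand{\mean}{\bs{\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
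\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Ultimate Boundedness for Visual Pursuit\\ based on Gaussian Processes with Known Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Omainska, Yamauchi and Fujita for visual pursuit with switched Gaussian Process models. The setting is theirs: known switching, motion profiles of finite RKHS norm, given training inputs with independent Gaussian noise, rotation errors below $\pi/2$, and gains exceeding a Lipschitz constant. First, we bound the model error by a singular value decomposition, the Cauchy--Schwarz inequality and the tail of a scalar normal variable. No martingale, covering or quadratic-form concentration inequality is used. One differential inequality then gives ultimate boundedness and, with a smaller failure probability than originally stated, decrease of the storage function outside the original ellipse. Convergence to the ellipse follows in the Lyapunov sense: the error comes arbitrarily close to it and converges to an enclosing sublevel set. Finally, an example shows that the distance to the ellipse itself need not tend to zero.
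\end{abstract}

\section{Introduction}
A robot that follows a target with a camera has to estimate the target's motion while steering toward it. The Visual Motion Observer does this by passivity, with the target velocity acting as a disturbance \citep{Hatanaka2015}. \citet{Omainska2021} compensate this disturbance with a Gaussian Process (GP) model, and \citet{Omainska2022} let the target switch between several motion profiles. The main result of the latter paper, its Theorem~2, bounds the pursuit error under known switching by an ellipse whose size depends on the GP variance. Later work adopts GP models designed for rigid motions \citep{Omainska2023}.

The original proof draws on four outside results: the passivity identity of \citet{Hatanaka2015}, a Lipschitz lemma of \citet{Omainska2021}, a theorem on switched systems \citep{Liberzon2003}, and the uniform GP error bound of \citet[Theorem~6]{Srinivas2012}. The difficulty lies in the last one. It is proved by a martingale argument with Freedman's inequality. It also assumes almost surely bounded noise, whereas the noise of the pursuit problem is Gaussian.

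Other uniform error bounds are available. \citet{Abbasi2013}, \citet{Chowdhury2017} and \citet[Theorem~1]{Fiedler2021} rely on exponential supermartingales; see \citet[Lemma~C.2]{Maran2026} for a recent direct derivation. For given inputs, \citet[Proposition~2]{Fiedler2021} use a concentration inequality for quadratic forms and obtain a width of a different shape. \citet{Teutsch2026} use a covering of the domain, which adds a discretization term. These works aim at tight widths, sequentially chosen inputs or general noise. The pursuit theorem requires none of this.

Our simplification comes from one observation. In the singular basis of the sampling operator, the model error at all poses is controlled by the largest of $M$ standard normal variables, where $M$ is the number of samples. The width in the theorem already contains $\log(M+1)$, so a union bound suffices. The ingredients are standard. Diagonalizing ridge regression is classical \citep{Hoerl1970}, Cauchy--Schwarz against the posterior variance is also the first step of \citet{Srinivas2012}, and we use the familiar comparison of effective dimension with information gain (see \citealp{Janz2026}, for these quantities). The storage function and the completion of the square are those of \citet{Hatanaka2015} and \citet{Omainska2022}.

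Under the hypotheses listed in the abstract, we contribute
(i)~an elementary proof of the model error bound with the original width and with failure probability $\delta^{18}/20000$ per profile in place of $\delta^6$,
(ii)~a proof of the stability theorem that cites none of the four results above, and
(iii)~an example that settles how its conclusion has to be read.
Regarding (iii), the original statement says that the error converges to the ellipse, and its proof shows that the storage function decreases outside the ellipse. We prove this decrease and the convergence that it implies. The literal reading, that the distance to the ellipse tends to zero, is false.

Sections~\ref{sec:problem}--\ref{sec:law} recall the problem, the pursuit system and the controller. The theorem is proved in Section~\ref{sec:stability}. Section~\ref{sec:example} contains the example, on which the proof does not depend, and Section~\ref{sec:conclusion} concludes.

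\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $\I$ for an identity matrix. For $\bs\omega\in\R^3$, the skew matrix $\hat{\bs\omega}$ acts as $\bs\omega\times\cdot$, and $\vee$ recovers $\bs\omega$ from it. For a velocity $\V=(\bs v,\bs\omega)\in\R^6$ we set $\hat\V=\begin{bsmallmatrix}\hat{\bs\omega}&\bs v\\ \bs0&0\end{bsmallmatrix}$. Logarithms are natural. Trajectories are absolutely continuous, and relations between derivatives hold almost everywhere.

\section{Problem Formulation}\label{sec:problem}
The setting of Sections~\ref{sec:problem}--\ref{sec:law} is that of \citet{Omainska2022}, with shorter indices.

\subsection{Rigid Body Motion}
A pose $\g=\begin{bsmallmatrix}\Rot&\p\\ \bs0&1\end{bsmallmatrix}\in SE(3)$, where $\Rot$ has unit axis $\bs\xi$ and angle $\theta\in(-\pi,\pi]$, has the vector form $(\p,\bs\xi\theta)\in\R^6$. The world poses of target and camera obey $\dot\g_{wo}=\g_{wo}\hat\V_{wo}$ and $\dot\g_{wc}=\g_{wc}\hat\V_{wc}$. Their relative pose is $\g_{co}=\g_{wc}^{-1}\g_{wo}$. Along a trajectory, $\x$ is the vector form of $\g_{wo}$.

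\subsection{Switched Target Motion Profiles}
\begin{assumption}\label{ass:field}
The target pose stays in a compact set $\mathcal X=D\times SO(3)$.
\end{assumption}
There are finitely many motion profiles $\V_\psi\colon\mathcal X\to\R^6$, $\psi\in\Psi=\{1,\dots,\bar M\}$. A switching signal $s\colon[0,\infty)\to\Psi$, with finitely many jumps on bounded intervals, selects the target velocity $\V_{wo}=\V_{s(t)}(\x)$.

\section{Preliminaries: Visual Pursuit System}\label{sec:system}
The observer $\dot{\bar\g}_{co}=-\hat\V_{wc}\bar\g_{co}-\bar\g_{co}\hat\uu_e$ estimates $\g_{co}$. Let $\bar\x$ be the vector form of the estimated target pose $\bar\g_{wo}=\g_{wc}\bar\g_{co}$. For a desired relative pose $\g_d$, the control and estimation errors are
\[
\g_c=\g_d^{-1}\bar\g_{co},\qquad \g_e=\bar\g_{co}^{-1}\g_{co}=\bar\g_{wo}^{-1}\g_{wo}.
\]
With the camera input $\hat\uu_c=-\g_d^{-1}\hat\V_{wc}\g_d$, the product rule gives the error system
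\begin{equation}\label{eq:error}
\dot\g_c=\hat\uu_c\g_c-\g_c\hat\uu_e,\qquad
\dot\g_e=\hat\uu_e\g_e+\g_e\hat\V_{wo}.
\end{equation}
For $j\in\{c,e\}$, let $\p_j$, $\Rot_j$, $\theta_j$ be the position, rotation and angle of $\g_j$. Put
\[
\rr_j=\tfrac12(\Rot_j-\Rot_j^\top)^\vee,\qquad \e_j=(\p_j,\rr_j),\qquad \A_j=\diag(\Rot_j,\Rot_j),\qquad
\N=\begin{bmatrix}\I&\bs0\\-\A_c^\top&\I\end{bmatrix},
\]
and stack $\e=(\e_c,\e_e)$ and $\uu=(\uu_c,\uu_e)$.

\begin{assumption}\label{ass:angle}
At all times, $|\theta_c|<\pi/2$ and $|\theta_e|<\pi/2$.
\end{assumption}
As in the original model, $\e_e$ is then taken to be available from the camera image.

\section{Switching Control Law}\label{sec:law}
\subsection{Gaussian Process Model}
Profile $\psi$ is measured at $M_\psi\ge1$ given inputs $\x^1,\dots,\x^{M_\psi}\in\mathcal X$. The measurements of its $i$th output form a vector $\bs Y_{\psi,i}$ and carry additive noise $\bs\epsilon_{\psi,i}\sim\mathcal N(\bs0,\sigma_{n,\psi,i}^2\I)$ with $\sigma_{n,\psi,i}>0$. Probabilities refer to this noise. Random inputs that are independent of it are covered by conditioning. The kernel is
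\[
k_\psi(\x,\x')=\sigma_{f,\psi}^2\exp\bigl(-\tfrac12(\x-\x')^\top\bs\Lambda_\psi(\x-\x')\bigr),\qquad \bs\Lambda_\psi\succeq0 .
\]
With $\bs G_\psi=[k_\psi(\x^m,\x^{m'})]_{m,m'}$ and $\bs k_\psi(\x)=[k_\psi(\x^m,\x)]_m$, the posterior mean and variance are
\begin{equation}\label{eq:posterior}
\begin{aligned}
\mu_{\psi,i}(\x)&=\bs k_\psi(\x)^\top(\bs G_\psi+\sigma_{n,\psi,i}^2\I)^{-1}\bs Y_{\psi,i},\\
\sigma^2_{\psi,i}(\x)&=k_\psi(\x,\x)-\bs k_\psi(\x)^\top(\bs G_\psi+\sigma_{n,\psi,i}^2\I)^{-1}\bs k_\psi(\x).
\end{aligned}
\end{equation}
We collect the six outputs in $\mean_\psi=(\mu_{\psi,i})_i$ and $\bs\Sigma_\psi=\diag(\sigma_{\psi,i}^2)_i$. The maximum information gain $\zeta_{\psi,i}$ is the supremum of $\frac12\log\det(\I+\sigma_{n,\psi,i}^{-2}\bs G_\psi)$ over all choices of $M_\psi$ inputs in $\mathcal X$.

\subsection{Control Law and Storage Function}
When $\psi=s(t)$ is known, the control law with symmetric gain $\K=\diag(\K_c,\K_e)$ is
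\begin{equation}\label{eq:law}
\uu=-\K\N\e-\begin{bmatrix}\A_c\\ \I\end{bmatrix}\A_e\,\mean_\psi(\bar\x).
\end{equation}
Let $\lambda_K$ be the smallest eigenvalue of $\N^\top\K\N$. If it varies with $\Rot_c$, take its infimum along the motion or any smaller constant. The storage function is
\[
S=\tfrac12\sum_{j\in\{c,e\}}\bigl(\norm{\p_j}^2+\tr(\I-\Rot_j)\bigr).
\]
Since $\frac12\tr(\I-\Rot_j)=1-\cos\theta_j=\norm{\rr_j}^2/(1+\cos\theta_j)$, Assumption~\ref{ass:angle} gives
\begin{equation}\label{eq:sandwich}
\tfrac12\norm{\e}^2\le S\le\norm{\e}^2 .
\end{equation}

We reproduce the passivity computation of \citet{Hatanaka2015}. If $\dot\g=\hat{\bs w}_1\g+\g\hat{\bs w}_2$ with $\bs w_l=(\bs v_l,\bs\omega_l)$, then
\begin{equation}\label{eq:components}
\dot\p=\bs\omega_1\times\p+\bs v_1+\Rot\bs v_2,\qquad \dot\Rot=\hat{\bs\omega}_1\Rot+\Rot\hat{\bs\omega}_2 .
\end{equation}
As $-\frac12\tr(\Rot\hat{\bs\omega})=\rr^\top\bs\omega$ and $\rr^\top\Rot=\rr^\top$, the corresponding term of $S$ has derivative $\p^\top(\bs v_1+\Rot\bs v_2)+\rr^\top(\bs\omega_1+\Rot\bs\omega_2)$. Applying this to both equations in \eqref{eq:error} and inserting \eqref{eq:law} yields
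\begin{equation}\label{eq:passivity}
\begin{aligned}
\dot S&=\e_c^\top(\uu_c-\A_c\uu_e)+\e_e^\top(\uu_e+\A_e\V_{wo})\\
&=-\e^\top\N^\top\K\N\e+\e_e^\top\A_e\bigl(\V_\psi(\x)-\mean_\psi(\bar\x)\bigr).
\end{aligned}
\end{equation}

\section{Stability Analysis}\label{sec:stability}
It remains to bound the last term of \eqref{eq:passivity}. We treat the GP model first and the closed loop afterwards.

\subsection{Bound on the Model Error}
\begin{assumption}\label{ass:rkhs}
The hyperparameters are known, and each output $V_{\psi,i}$ has finite norm $\norm{V_{\psi,i}}_{k_\psi}$ in the reproducing kernel Hilbert space (RKHS) of $k_\psi$.
\end{assumption}
The estimate $\bar\x$ may leave $\mathcal X$, so we identify $V_{\psi,i}$ with its extension of equal norm in the RKHS $\Hs_\psi$ on $\R^6$ \citep{Aronszajn1950}. By the reproducing property and $2-2e^{-t/2}\le t$, every $h\in\Hs_\psi$ is bounded by $\sigma_{f,\psi}\norm{h}_{k_\psi}$ and satisfies
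\[
|h(\x)-h(\x')|^2\le\norm{h}_{k_\psi}^2\bigl(2\sigma_{f,\psi}^2-2k_\psi(\x,\x')\bigr)\le\norm{h}_{k_\psi}^2\sigma_{f,\psi}^2\lambda_{\max}(\bs\Lambda_\psi)\norm{\x-\x'}^2,
\]
as in \citet{Omainska2022}. Since $\norm{\x-\bar\x}\le\norm{\p_e}+2\pi$, there are constants $L_{p,\psi},L_{\theta,\psi}\ge0$ with
\begin{equation}\label{eq:lipschitz}
\norm{\V_\psi(\x)-\V_\psi(\bar\x)}\le L_{p,\psi}\norm{\p_e}+2\pi L_{\theta,\psi}.
\end{equation}
Any constants for which \eqref{eq:lipschitz} holds along the motion may be used below. For $\delta\in(0,1)$, the original widths $\bs\beta_\psi\in\R^6$ are
\[
\beta_{\psi,i}=\sqrt{2\norm{V_{\psi,i}}_{k_\psi}^2+300\,\zeta_{\psi,i}\,\ell_\psi^3},\qquad \ell_\psi=\log\frac{M_\psi+1}{\delta}.
\]

\begin{lemma}\label{lem:gp}
Under Assumption~\ref{ass:rkhs} and the data model of Section~\ref{sec:law}, for each $\psi$ the event
\[
\Ev_\psi=\bigl\{\norm{\V_\psi(\x)-\mean_\psi(\x)}\le\norm{\bs\beta_\psi^\top\bs\Sigma_\psi^{1/2}(\x)}\ \text{ for all }\x\in\R^6\bigr\}
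\]
has probability at least $1-\delta^{18}/20000$, and in particular at least $1-\delta^6$.
\end{lemma}

\begin{proof}
Fix one output $f=V_{\psi,i}$ and drop the indices $\psi,i$. The sampling operator $\Phi h=(h(\x^m)/\sigma_n)_m$ from $\Hs$ to $\R^M$ has rank $d\le M$. Its singular value decomposition gives an orthonormal basis $(\phi_j)$ of $\Hs$ and orthonormal vectors $\q_1,\dots,\q_d$ with $\Phi\phi_j=a_j\q_j$, where we set $a_j=0$ and $\q_j=\bs0$ for $j>d$. Write $f=\sum_jf_j\phi_j$ and $z_j=\q_j^\top\bs\epsilon/\sigma_n$. Each of $z_1,\dots,z_d$ is standard normal.

From Parseval's identity $k(\x,\x')=\sum_j\phi_j(\x)\phi_j(\x')$ and from $\bs Y=\sigma_n\Phi f+\bs\epsilon$ we get
\[
\bs G=\sigma_n^2\sum_ja_j^2\q_j\q_j^\top,\qquad
\bs k(\x)=\sigma_n\sum_ja_j\phi_j(\x)\q_j,\qquad
\q_j^\top\bs Y=\sigma_n(a_jf_j+z_j).
\]
Substituting these into \eqref{eq:posterior} gives
\[
f(\x)-\mu(\x)=\sum_j\frac{f_j-a_jz_j}{1+a_j^2}\,\phi_j(\x),\qquad
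\sigma^2(\x)=\sum_j\frac{\phi_j(\x)^2}{1+a_j^2}.
\]
We have $\sum_ja_j^2/(1+a_j^2)\le\sum_j\log(1+a_j^2)\le2\zeta$. Hence, by Cauchy--Schwarz, for all $\x$ at once,
\begin{equation}\label{eq:key}
|f(\x)-\mu(\x)|^2\le\sigma^2(\x)\sum_j\frac{(f_j-a_jz_j)^2}{1+a_j^2}
\le\sigma^2(\x)\Bigl(2\norm{f}_k^2+4\zeta\max_jz_j^2\Bigr).
\end{equation}

The six outputs contribute at most $6M$ normal variables $z_j$. Since $\Pr\{|z_j|>t\}\le2e^{-t^2/2}$, they all satisfy $z_j^2\le36\ell$, except with probability at most
\[
12Me^{-18\ell}=\frac{12M\delta^{18}}{(M+1)^{18}}\le\frac{12\,\delta^{18}}{2^{18}}<\frac{\delta^{18}}{20000}.
\]
When they do, the bracket in \eqref{eq:key} is at most $2\norm{f}_k^2+144\zeta\ell\le\beta^2$, because $\ell^2>(\log2)^2>144/300$. Summing \eqref{eq:key} over the outputs gives $\Ev_\psi$.
\end{proof}

\begin{remark}
Only the tails of the individual $z_j$ were used. The proof therefore holds unchanged for independent centered sub-Gaussian noise with variance proxy $\sigma_{n,\psi,i}^2$. Unlike the martingale bounds, it does not cover inputs chosen in response to earlier noise.
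\end{remark}

\subsection{Bound for Known Switching}
For $\tilde\lambda_\psi=\lambda_K-L_{p,\psi}>0$, the ellipse of \citet{Omainska2022} is $\B_\psi=\{\e\mid E_\psi\le0\}$, where
\[
E_\psi=\sqrt{\norm{\e_c}^2+\tfrac{\tilde\lambda_\psi}{\lambda_K}\bigl(\norm{\e_e}-c_\psi\bigr)^2}-\sqrt{\tfrac{\tilde\lambda_\psi}{\lambda_K}}\,c_\psi,\qquad
c_\psi=\frac{\norm{\bs\beta_\psi^\top\bs\Sigma_\psi^{1/2}(\bar\x)}+2\pi L_{\theta,\psi}}{2\tilde\lambda_\psi}.
\]
By the triangle inequality, $E_\psi$ is nonincreasing in $c_\psi$, so the ellipse grows with $c_\psi$. The value $c_\psi$ varies with $\bar\x$, but it is bounded since $\sigma_{\psi,i}\le\sigma_{f,\psi}$. Let $\bar c_\psi\ge0$ be any constant that bounds it at all sufficiently late times at which $\psi$ is active. Define $\bar E_\psi$ and $\bar\B_\psi$ with $\bar c_\psi$ in place of $c_\psi$. Finally, let $\rho$ be the maximum of $S$ over errors in $\bigcup_\psi\bar\B_\psi$ with $|\theta_c|,|\theta_e|\le\pi/2$. Thus $\{S\le\rho\}$ is the smallest sublevel set that encloses these errors. Profiles that $s$ never uses may be dropped from $\Psi$.

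The following is Theorem~2 of \citet{Omainska2022}, with its notion of convergence made explicit.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:field}--\ref{ass:rkhs} hold, let the models be trained as in Section~\ref{sec:law}, and let $\tilde\lambda_\psi>0$ for all $\psi$. For every known switching signal, the closed loop \eqref{eq:error}, \eqref{eq:law} has the following properties.
\begin{enumerate}[(a)]
\item For every realization of the data, the error is uniformly ultimately bounded:
\[
\norm{\e(t)}^2\le2\norm{\e(t_0)}^2e^{-\alpha(t-t_0)/2}+2\Delta^2/\alpha^2\qquad(t\ge t_0\ge0),
\]
where $\alpha=\min_\psi\tilde\lambda_\psi$ and $\Delta=\max_\psi\bigl(\sup\norm{\V_\psi-\mean_\psi}+2\pi L_{\theta,\psi}\bigr)<\infty$.
\item For each $\psi$, with probability at least $1-\delta^{18}/20000\ge1-\delta^6$, we have $\dot S\le-\lambda_KE_\psi^2<0$ whenever $\psi$ is active and $\e\notin\B_\psi$.
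\item If the conclusion of (b) holds for all $\psi$, which has probability at least $1-\bar M\delta^{18}/20000$, then the error converges to the ellipses in the sense that
\[
\liminf_{t\to\infty}E_{s(t)}\le0\qquad\text{and}\qquad\limsup_{t\to\infty}S\le\rho .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\A_e$ is orthogonal and $\norm{\p_e}\le\norm{\e_e}$. So \eqref{eq:passivity} and \eqref{eq:lipschitz} give, for $\psi=s(t)$,
\begin{equation}\label{eq:dissipation}
\dot S\le-\lambda_K\norm{\e_c}^2-\tilde\lambda_\psi\norm{\e_e}^2+\bigl(\norm{\V_\psi(\bar\x)-\mean_\psi(\bar\x)}+2\pi L_{\theta,\psi}\bigr)\norm{\e_e}.
\end{equation}

(a) The outputs of $\V_\psi-\mean_\psi$ lie in $\Hs_\psi$, so $\Delta$ is finite. By \eqref{eq:dissipation} and \eqref{eq:sandwich},
\[
\dot S\le-\alpha\norm{\e}^2+\Delta\norm{\e}\le-\tfrac\alpha2\bigl(\norm{\e}^2-\Delta^2/\alpha^2\bigr)\le-\tfrac\alpha2\bigl(S-\Delta^2/\alpha^2\bigr).
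\]
As $S$ does not jump at switching times, we may integrate and apply \eqref{eq:sandwich} again.

(b) On the event $\Ev_\psi$ of Lemma~\ref{lem:gp}, the bracket in \eqref{eq:dissipation} is at most $2\tilde\lambda_\psi c_\psi$. Completing the square,
\[
\dot S\le-\lambda_K\norm{\e_c}^2-\tilde\lambda_\psi(\norm{\e_e}-c_\psi)^2+\tilde\lambda_\psi c_\psi^2
=-\lambda_KE_\psi\Bigl(E_\psi+2\sqrt{\tilde\lambda_\psi/\lambda_K}\,c_\psi\Bigr).
\]
For $E_\psi>0$ this is at most $-\lambda_KE_\psi^2$.

(c) The probability is a union bound over $\Psi$. If $E_{s(t)}$ eventually stayed above a positive constant, (b) would drive $S$ below zero. This proves the first claim. For the second, fix $\varepsilon>0$ and consider the closed set of error poses with $S\ge\rho+\varepsilon$ and $|\theta_c|,|\theta_e|\le\pi/2$. On it, $\min_\psi\bar E_\psi$ is continuous, positive, and tends to infinity with the positions. It is therefore bounded below by some $m>0$. At late times $E_{s(t)}\ge\bar E_{s(t)}$, so (b) gives $\dot S\le-\lambda_Km^2$ on this set. Hence $S\le\rho+\varepsilon$ from some time on.
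\end{proof}

\begin{remark}
The original theorem speaks of ``a probability $\delta$''. The event used in its proof is $\Ev_\psi$, stated there for each profile at level $1-\delta^6$, and (b) attains this level. Any prescribed confidence in (b) and (c) is reached by choosing $\delta$. Part (b) is pointwise in time, so it also holds with the instantaneous eigenvalue of $\N^\top\K\N$. Part (a) applies to every positive definite gain, since \eqref{eq:lipschitz} holds with $L_{p,\psi}=0$ and $L_{\theta,\psi}=\sup\norm{\V_\psi}/\pi$.
\end{remark}

For a fixed rotation axis, \citet{Omainska2022} work with a Lipschitz estimate without constant term. The same proof covers this case.

\begin{corollary}
If $\norm{\V_\psi(\x)-\V_\psi(\bar\x)}\le L_\psi\norm{\e_e}$ along the motion, then Theorem~\ref{thm:main} holds with $L_{p,\psi}=L_\psi$ and $L_{\theta,\psi}=0$.
\end{corollary}
\begin{proof}
This estimate gives \eqref{eq:dissipation}, the only place where \eqref{eq:lipschitz} was used.
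\end{proof}

\section{Example}\label{sec:example}
The ellipse meets the subspace $\e_e=\bs0$ only at the origin. If the estimation error passes through zero while the control error lags behind, then $\e$ is outside the ellipse. We show that this can recur forever, so that Theorem~\ref{thm:main}(c) cannot be replaced by convergence of the distance.

\begin{proposition}\label{prop:example}
For all $\delta,\varepsilon\in(0,1)$ there is a system with two profiles and $\B_1=\B_2$ for which, with probability at least $1-\varepsilon$, the hypotheses of Theorem~\ref{thm:main} hold and $\limsup_{t\to\infty}\operatorname{dist}(\e(t),\B_{s(t)})>0$.
\end{proposition}

\subsection{Setup}
Take $k(\x,\x')=\exp(-\norm{\x-\x'}^2/2)$ for both profiles and $\V_1=-\V_2=(k(\cdot,\bs0),0,\dots,0)$. Then \eqref{eq:lipschitz} holds with $L_{p,\psi}=L_{\theta,\psi}=1$. The gain $\K=3\I$ gives $\lambda_K=3(3-\sqrt5)/2>1$. Start from $\g_{wo}=\g_c=\g_e=\I$ and switch at every integer time. The target moves back and forth along the first axis, inside the closed unit ball $D$. Its signed speed $w(t)$ is $2$-periodic and nonzero, and has mean zero.

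Each model is trained on one measurement $\bs y_\psi\in\R^6$ at the input $\bs0$, with noise level $\sigma_n\ge1$ in all outputs. The two ellipses coincide. Since $\zeta_{\psi,i}\le\frac12\log2$, they lie in one ellipse $\bar\B$ that does not depend on $\sigma_n$ or on time. Moreover,
\[
\eta\coloneqq\max_\psi\sup\norm{\mean_\psi}=\max_\psi\frac{\norm{\bs y_\psi}}{1+\sigma_n^2}
\]
tends to zero in probability as $\sigma_n\to\infty$.

\subsection{Results}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
It suffices to prove the claim whenever $\eta<1$ is below a threshold that does not depend on $\sigma_n$. All $O(\eta)$ terms below are uniform in $t$ and $\sigma_n$.

Let $S_R=\sum_j(1-\cos\theta_j)$ and $\rr=(\rr_c,\rr_e)$. The rotational half of the computation \eqref{eq:passivity} gives $\dot S_R\le-\norm{\rr}^2+\eta\norm{\rr}$. While the angles are below $\pi/2$ we have $S_R\le\norm{\rr}^2$, so $S_R$ cannot exceed $\eta^2<1$. By continuity, Assumption~\ref{ass:angle} holds for all time. It follows that $\Rot_j=\I+O(\eta)$ and that the angular parts of $\uu$ are $O(\eta)$. The positions are uniformly bounded by Theorem~\ref{thm:main}(a), as $\Delta\le2+2\pi$. Thus \eqref{eq:components} becomes
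\[
\dot\p_c=-6\p_c+3\p_e+O(\eta),\qquad
\dot\p_e=3\p_c-3\p_e+(w,0,0)+O(\eta).
\]
Without the $O(\eta)$ terms this linear system is exponentially stable. It has a unique $2$-periodic solution, of the form $\p_j=(b_j,0,0)$, and the true positions are eventually within $O(\eta)$ of it.

Integrating over a period shows that $b_e$ has mean zero. It is not identically zero, since that would force $b_c\equiv0$ and then $w\equiv0$. So $b_e$ is positive on some open interval and vanishes at both ends. On this interval $\frac{d}{dt}(e^{6t}b_c)=3e^{6t}b_e>0$, so $b_c(t_*)\ne0$ at one of the two ends $t_*$. The vector $\e_*=(b_c(t_*),0,\dots,0)$ has $\e_e=\bs0$ and $\e_c\ne\bs0$. It therefore has positive distance from $\bar\B$, independent of $\sigma_n$. As $\e(t_*+2n)=\e_*+O(\eta)$ for all large integers $n$, the claim follows for small $\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
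For given training inputs, the probabilistic part of the pursuit theorem reduces to inequality \eqref{eq:key} and a union bound over finitely many normal variables. Under known switching, the dissipation inequality \eqref{eq:dissipation} then yields ultimate boundedness and decrease of the storage function outside the original ellipse. The error converges to the enclosing sublevel set, although it may leave the ellipse itself infinitely often.

\end{document}
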